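# Limits of Redundant Learned Rules: A Formal Analysis of EBL for Conjunctive Backward Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-based learning (EBL) adds redundant rules to a knowledge base in order to answer later queries faster. This paper bounds what any such learner can achieve for ground Horn rules and a backward chainer that does not store the answers to its subgoals. We construct a knowledge base of size at most $m$ whose facts are independent fair coins. For any sound rule set of size $S$, even one with invented predicates, every proof tree on almost every database needs $\Omega\big(2^{m/(\log^{18}m\,\log S)}\big)$ steps. Ordinary EBL rules attain this proof size, up to polylogarithmic factors in the exponent. If the facts may be dependent, a second knowledge base forces expected cost $2^{\Omega(m/\log m)}$ on every equivalent rule set, however large.

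## 1 Motivation

A backward chainer can waste most of its time solving the same subgoals repeatedly. With the rules of Figure 1, its proof of $A_n$ uses a Fibonacci number of reductions. After seeing this proof once, an EBL system can store the redundant rule $F_1\,\&\cdots\&\,F_n\Rightarrow A_n$, and then one reduction suffices.

```
F1                    ⇒ A1
F2 & A1               ⇒ A2
Fj & A(j−1) & A(j−2)  ⇒ Aj        (3 ≤ j ≤ n)
```
*Figure 1: A Rule Base on which EBL Saves Exponential Time*

Learned rules can also slow a system down [Minton, 1988]. Greiner and Likuski [1989] analyzed this tension in terms of expected cost, assuming that database lookups succeed independently. For one query to an irredundant *disjunctive* knowledge base, they showed that adding a direct rule never makes the best strategy worse. They left conjunctive knowledge bases open.

This paper asks whether the success in Figure 1 is typical of the conjunctive case. Suppose the learner knows the query and the probabilities, has unlimited time, and may add rules, delete rules and invent predicates. Can it always find a rule set of moderate size that makes backward chaining fast? It cannot, even with independent facts. We determine the worst possible trade-off between the size of the rule set and the size of its proofs, up to polylogarithmic factors in the exponent.

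The closest earlier work compares monotone circuits with monotone formulas. Raz and McKenzie [1999] separated them in the worst case, and de Rezende et al. [2020] obtained formula lower bounds with nearly linear exponents from pebbling. Those bounds use specially arranged inputs, which a learner facing independent facts could ignore. The average-case separations of Filmus et al. [2013] and Göös and Pitassi [2018] also use dependent inputs. For independent inputs, Rossman [2015] proved a quasi-polynomial separation. Our Lemma 5 gives a separation of $2^{m/\mathrm{polylog}\,m}$ for independent inputs. Unlike Rossman's, it applies only to formulas that never accept wrongly, which is what sound rules provide.

Section 2 sets out the model. Section 3 proves the results, first for rule sets of bounded size and then for arbitrary ones. Section 4 interprets them for EBL systems.

## 2 Framework

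This section defines learned rule sets and their costs, and then relates them to monotone formulas. Logarithms are to base 2.

**Knowledge Bases:** Each ground atom is either a *fact*, which can be looked up, or a *subgoal*. A rule $B_1\,\&\cdots\&\,B_j\Rightarrow A$ has a subgoal as its head. The *size* of a rule set is its number of atom occurrences. A knowledge base KB is a finite rule set with a distinguished subgoal, Goal. A *database* $D$ is a set of facts, and the query asks whether Goal follows from KB and $D$.

**Learned Rule Sets:** A learner outputs a finite rule set $H$ over the same facts, with any subgoals it likes. We call $H$ *sound* if it derives Goal only from databases from which KB does. It is *equivalent* if it derives Goal from exactly those databases. Adding redundant rules to KB always gives an equivalent rule set.

**Costs:** We count reductions (rule applications) and lookups. A *backward chainer* does not store the answers to subgoals. Whatever its strategy, it must therefore traverse a whole proof tree before answering "Yes". Some limit on storage is essential to our question, as a reasoner that stores every conclusion needs only linear time [Dowling and Gallier, 1984].

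We also consider limited storage. An *$s$-derivation of length $T$* is a sequence $\emptyset=C_0,C_1,\dots,C_T$ of sets of at most $s$ subgoals, with Goal in $C_T$. Each step may add the head of one rule whose body lies in $C_i\cup D$, and may discard any subgoals.

**Formulas and Witnesses:** A *formula* is a tree of AND and OR nodes over facts. Childless AND and OR nodes serve as true and false. Soundness is defined as for rule sets.

A *witness* that a formula accepts $D$ is a subtree containing the root, one child of each of its OR nodes, and all children of each of its AND nodes, whose facts all lie in $D$. A witness of rejection is defined dually, with all its facts outside $D$. The next lemma is from [Karchmer and Wigderson, 1990].

**Lemma 1.** *A witness that a formula accepts $D$ and a witness that it rejects $D'$ share exactly one leaf. That leaf is a fact in $D\setminus D'$.*

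*Proof.* At a shared AND or OR node, one witness has exactly one child and the other has all the children. So the shared nodes form a path from the root to a fact. ∎

Any rule set $H$ unfolds into a formula. A subgoal becomes the OR of its rules, a rule becomes the AND of its body, and a subgoal that repeats an ancestor becomes false. Let $w_H(D)$ be the least number of fact leaves in a witness for $D$ in this formula. A backward chainer needs at least $w_H(D)$ lookups to prove Goal or to establish that it fails.

**Short Proofs Give Small Formulas:** Part (a) below is the balancing argument of [Ruzzo, 1980; Ullman and Van Gelder, 1988]. Part (b) is that of [Savitch, 1970].

**Lemma 2.** *Let $H$ be sound and of size at most $S$, and let $S,T\ge2$ and $s\ge1$.*

*(a) Some sound formula with $S^{O(\log T)}$ leaves accepts every database on which Goal has a proof tree from $H$ with at most $T$ reductions.*

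*(b) Some sound formula with $S^{O(s\log T)}$ leaves accepts every database that has an $s$-derivation from $H$ of length at most $T$.*

*Proof.* (a) We build formulas $A_t(a)$, which imply that $a$ is derivable, and $B_t(a,b)$, which imply that $a$ is derivable once $b$ is assumed. Let $A_0(a)$ be $a$ if $a$ is a fact, and false otherwise. Let $B_0(a,b)$ be true exactly when $a=b$. With $W\Rightarrow c$ ranging over the rules, put

$$A_{t+1}(a)=A_t(a)\vee\bigvee_{W\Rightarrow c}\Big[B_t(a,c)\wedge\bigwedge_{e\in W}A_t(e)\Big],$$

$$B_{t+1}(a,b)=B_t(a,b)\vee\bigvee_{W\Rightarrow c}\ \bigvee_{e\in W}\Big[B_t(a,c)\wedge B_t(e,b)\wedge\bigwedge_{e'\in W\setminus\{e\}}A_{t+1}(e')\Big].$$

The stated implications hold by induction. We claim that $A_t$ detects every proof tree with fewer than $2^t$ reductions, and that $B_t$ does the same for trees with one assumed leaf. This is clear for trees with no reductions.

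Take a tree with $n$ reductions, where $1\le n<2^{t+1}$. For $A_{t+1}$, cut at a lowest node whose subtree has more than $n/2$ reductions. The part above this node, and the subtree of each child, have at most $n/2$. For $B_{t+1}$, cut at the lowest such node on the path to the assumed leaf. The part above, and the subtree of the child on the path, have at most $n/2$ reductions, and $A_{t+1}$ handles the other children. This proves the claim.

Each level multiplies the number of leaves by at most $(S+1)^3$. Take $A_t(\mathrm{Goal})$ with $t=\lfloor\log T\rfloor+1$.

(b) There are at most $(S+1)^s$ possible sets $C_i$. A formula with $O(S)$ leaves states that one set can follow another. Reachability in $2^{t+1}$ steps is an OR, over the middle set, of the AND of two statements of reachability in $2^t$ steps. Apply this $\lceil\log T\rceil$ times, and take the OR over final sets that contain Goal. ∎

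## 3 Bounding the Benefit of Learned Rules

Subsection 3.1 treats independent facts and rule sets of bounded size. Subsection 3.2 removes the bound on size, but allows dependent facts.

### 3.1 Rule Sets of Bounded Size

**Theorem 1.** *For every sufficiently large $m$ there is a nonrecursive knowledge base of size at most $m$ with the following properties. Let each fact be present independently with probability $1/2$. Then Goal follows with probability at least $1-1/m$. Moreover, for all $S,T\ge2$, all $s\ge1$, and every sound $H$ of size at most $S$:*

*(a) If $\log S\cdot\log T\le m/\log^{18}m$, the probability that Goal has a proof tree from $H$ with at most $T$ reductions is at most $1/m$.*

*(b) If $s\cdot\log S\cdot\log T\le m/\log^{18}m$, the probability that there is an $s$-derivation from $H$ of length at most $T$ is at most $1/m$.*

We first build a "core" knowledge base that is hard on special databases. We then build a larger one whose ordinary random databases conceal many copies of the core.

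**Start from a Hard Graph:** In the pebble game on a directed acyclic graph, a pebble may be placed on a node whose predecessors all carry pebbles. A pebble may be removed at any time. Paul, Tarjan and Celoni [1977] showed that for all large $N$ there is a graph with at most $N$ nodes and in-degree at most 2, in which some node requires $\Omega(N/\log N)$ pebbles.

We can make the out-degree at most 2 by hanging each node's outgoing arcs from a chain of copies of that node. This at most triples the number of nodes. It saves no pebbles, since mapping copies to their originals turns a legal play into a legal play.

So, padding with isolated nodes, fix a graph on a set $V$ of $N$ nodes, with in-degree and out-degree at most 2. Fix also a node $r$ that cannot be pebbled with $d$ pebbles, where $d=\Omega(N/\log N)$.

**The Core Knowledge Base:** Let $\lambda=3600$ and $\kappa=3/\sqrt\lambda=1/20$. The *symbols* are $\Sigma=\{1,\dots,\lambda\}\times\{\pm1\}$. A *tuple* $\sigma$ for a node $v$ assigns a symbol to $v$ and to each predecessor of $v$. A node has at most $M=|\Sigma|^3$ tuples, a constant.

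Figure 2 gives the rules, which follow the generation problems of [Raz and McKenzie, 1999]. The facts are the atoms $F(v,\sigma)$, and the size is $O(N)$.

```
F(v,σ) & [ Q(u,σ_u) for each predecessor u of v ]  ⇒  Q(v,σ_v)
Q(r,a)                                             ⇒  Goal
```
*Figure 2: The Core Rules*

Let $\mathcal X=\Sigma^V$. For $x\in\mathcal X$, the database $D_x$ contains, for each $v$, the one fact $F(v,\sigma)$ that agrees with $x$. Goal follows from $D_x$.

Let $\mathcal Y=\{\pm1\}^{V\times\{1,\dots,\lambda\}}$. Say that $y\in\mathcal Y$ *allows* the symbol $(j,w)$ at $v$ if $w=y_{v,j}$. The database $D'_y$ omits $F(v,\sigma)$ exactly when both of the following hold:

- $y$ allows $\sigma_u$ at every predecessor $u$ of $v$;
- $v=r$, or $y$ does not allow $\sigma_v$ at $v$.

By induction, $D'_y$ yields $Q(v,a)$ only if $v\ne r$ and $y$ allows $a$ at $v$. So Goal does not follow from $D'_y$.

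Let $z_v\in\{0,1\}$ indicate whether $y$ allows $x_v$ at $v$. The fact of $D_x$ at $v$ is missing from $D'_y$ exactly when $\psi_v(z)=1$, where

$$\psi_v=(1-z_v)\prod_{u\to v}z_u\quad(v\neq r),\qquad\psi_r=\prod_{u\to r}z_u .$$

**Weigh the Pairs of Databases:** Call a rectangle $X\times Y\subseteq\mathcal X\times\mathcal Y$ *pure* if a single fact lies in $D_x\setminus D'_y$ for all of its pairs. The next lemma combines Sherstov's [2011] pattern matrices with the pebbling functional of [de Rezende et al., 2020]. That paper, following Pitassi and Robere [2018], measures rectangles by rank. We use their density, as in the spectral method of [Laplante et al., 2006].

**Lemma 3.** *There is a signed measure $\nu$ on $\mathcal X\times\mathcal Y$ such that, whenever $X$ and $Y$ have densities $\alpha$ and $\beta$:*

*(a) $\nu(X\times\mathcal Y)=\alpha$;*

*(b) $|\nu(X\times Y)-\alpha\beta|\le\kappa\sqrt{\alpha\beta}$;*

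*(c) if $X\times Y$ is pure, then $|\nu(X\times Y)|\le2\kappa^{d-2}\sqrt{\alpha\beta}$.*

*Proof.* A *move* on a set of nodes adds or removes one node whose predecessors are in the set. Let $\mathcal R$ consist of the sets reachable from $\emptyset$ by moves without ever exceeding size $d$. Moves are legal in the pebble game, so no set in $\mathcal R$ contains $r$.

The monomials $z_I=\prod_{v\in I}z_v$ form a basis for the real functions on $\{0,1\}^V$. Define a linear functional $L$ by setting $L(z_I)=1$ for $I\in\mathcal R$, and $L(z_I)=0$ otherwise. Then $L(1)=1$, and

$$L(\psi_vz_I)=0\qquad\text{whenever }|I|\le d-3.\tag{1}$$

To see this, let $J$ be $I$ together with the predecessors of $v$. The sets $J$ and $J\cup\{v\}$ have size at most $d$, and are equal or one move apart. So both or neither lie in $\mathcal R$, which gives (1) for $v\ne r$. When $v=r$, neither does, which again gives (1).

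For uniform independent $x$ and $y$, the vector $z$ is uniform. For a set $Z$ of pairs, define

$$P_Z(z)=\Pr[(x,y)\in Z\mid z],\qquad \nu(Z)=L(P_Z).$$

This is additive in $Z$. Now take $Z=X\times Y$, and expand $P_Z=\sum_I\widehat P(I)\chi_I$, where $\chi_I=\prod_{v\in I}(2z_v-1)$. Writing $x_v=(j_v,w_v)$, we have $2z_v-1=w_vy_{v,j_v}$. Hence $\widehat P(I)=\mathbb E_j[f_I(j)h_I(j)]$, where

$$f_I(j)=\mathbb E_w\Big[1_X(j,w)\prod_{v\in I}w_v\Big],\qquad h_I(j)=\mathbb E_y\Big[1_Y(y)\prod_{v\in I}y_{v,j_v}\Big].$$

Parseval's identity gives $\sum_I\mathbb E_jf_I^2=\alpha$. Distinct choices of $I$ and $(j_v)_{v\in I}$ select distinct Fourier coefficients of $1_Y$, so $\sum_I\lambda^{|I|}\mathbb E_jh_I^2\le\beta$. By Cauchy–Schwarz,

$$\sum_I\lambda^{|I|/2}\,|\widehat P(I)|\le\sqrt{\alpha\beta}.\tag{2}$$

We have $\widehat P(\emptyset)=\alpha\beta$. If $Y=\mathcal Y$, then $h_I=0$ for every nonempty $I$, which proves (a).

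The monomial coefficients of $\chi_I$ have absolute sum $3^{|I|}$. So $|L(\chi_I)|\le3^{|I|}=\kappa^{|I|}\lambda^{|I|/2}$, and (2) gives (b).

Suppose the rectangle is pure, with its fact at $v$. Then $P_Z$ vanishes wherever $\psi_v=0$, so $P_Z=\psi_vP_Z$ and

$$\nu(Z)=\sum_I\widehat P(I)\,L(\psi_v\chi_I).$$

By (1), the terms with $|I|\le d-3$ vanish. In the others, $|L(\psi_v\chi_I)|\le2\cdot3^{|I|}$. Now (2) gives (c). ∎

**Lemma 4.** *A formula with $\ell$ leaves that is sound for the core accepts $D_x$ for at most a fraction $2\kappa^{d-2}\ell$ of all $x$.*

*Proof.* Let $X$ be the set of accepted $x$. Fix a witness for each $D_x$ with $x\in X$, and for each $D'_y$. For each fact leaf, the pairs whose two witnesses contain that leaf form a pure rectangle. By Lemma 1, these rectangles partition $X\times\mathcal Y$. Apply Lemma 3(a) and (c). ∎

**Hide the Core among Independent Facts:** The facts in $D_x$ are highly dependent. To remove the dependence, let $k$ be a power of two with $100\log N\le k<200\log N$, and give each node $k^8$ *labels*.

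The knowledge base of Figure 3 has a fact $\mathrm{On}(v,a)$ for each node $v$ and label $a$. It has a fact $\mathrm{Link}(u,v,b,a)$ for each arc $u\to v$ and pair of labels. All facts are independent. On-facts have probability $k^{-7}$, and Link-facts have probability $p=8/k$.

```
Live(u,b) & Link(u,v,b,a)                             ⇒  Fed(u,v,a)
On(v,a) & [ Fed(u,v,a) for each predecessor u of v ]  ⇒  Live(v,a)
Live(r,a)                                             ⇒  Goal
```
*Figure 3: A Rule Base that is Hard with Independent Facts*

About $k$ labels are on at each node. The links are dense enough to keep most of these live. They are also sparse enough to leave many groups of unlinked labels, which can play the part of the tuples that $x$ does not use.

**Lemma 5.** *For large $N$, Goal follows from the rules of Figure 3 with probability at least $1-N^{-9}$. However, every sound formula with $\ell$ leaves accepts with probability at most $N^{-8}+\ell\,2^{-d}$.*

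*Proof.* **Step 1: Goal usually follows.** Visit the nodes in topological order. At $v$, reveal its On-facts and its incoming links. Suppose each predecessor has at least $k/2$ live labels. Then the labels of $v$ are live independently, each with probability at least $k^{-7}(1-2e^{-4})$.

The expected number of live labels at $v$ thus lies between $0.96k$ and $k$. By Chernoff's bound, the actual number falls below $k/2$ with probability at most $e^{-k/10}\le N^{-10}$. A union bound over the nodes proves the first claim.

**Step 2: Most databases are regular.** Put $\gamma=k^{-3}$. Call a database *regular* if the following hold at every node $v$:

- At most $2k$ labels of $v$ are on.
- For every set $U$ of at most $8Mk$ labels at neighbors of $v$, at least $(1-\gamma)(1-p)^{|U|}k^8$ labels of $v$ have no link to or from $U$.

The first condition fails at a given node with probability at most $e^{-k/3}$. For the second, note that $(1-p)^{|U|}\ge\theta$, where $\theta=e^{-128M}$ is a constant. By Chernoff's bound, a given pair $(v,U)$ fails with probability at most

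$$\exp(-\gamma^2\theta k^8/2)=\exp(-\theta k^2/2).$$

There are at most $N(4k^8+1)^{8Mk}=\exp(O(k\log k))$ such pairs. So for large $N$, a database is irregular with probability at most $N^{-8}$.

**Step 3: A frame embeds the core.** Give each node $v$ a *slot* $(v,\sigma,i)$ for each of its tuples $\sigma$ and each $i\in\{1,\dots,2k\}$. A *frame* $\varphi$ fills the slots of each node with distinct labels of that node. It determines the following substitution.

- $\mathrm{On}(v,a)$ becomes $F(v,\sigma)$ if $a$ fills a slot $(v,\sigma,i)$. Otherwise it becomes false.
- $\mathrm{Link}(u,v,b,a)$ becomes false if $b$ fills a slot $(u,\tau,i')$, $a$ fills a slot $(v,\sigma,i)$, and $\tau_u\ne\sigma_u$. Otherwise it becomes true.

A core database $C$ thereby defines a database $C^\varphi$ for Figure 3. Suppose $\mathrm{Live}(v,a)$ follows from $C^\varphi$. Then $a$ fills some slot $(v,\sigma,i)$ with $F(v,\sigma)\in C$. Also, each predecessor $u$ has a live label whose tuple $\tau$ satisfies $\tau_u=\sigma_u$. By induction, $Q(v,\sigma_v)$ follows from $C$.

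Hence the substitution turns any sound formula $g$ into a formula $g_\varphi$ that is sound for the core and has no more leaves.

**Step 4: Draw a frame around the database.** Fix a sound $g$ with $\ell$ leaves. Draw a database $D$ and, independently, a uniform $x\in\mathcal X$. Call a slot *central* if its tuple agrees with $x$. Each node has $2k$ central slots.

Fill the central slots of each node uniformly at random, subject to their containing every label that is on. (If more than $2k$ labels are on, drop this requirement.) Then fill the remaining slots one at a time, in a fixed order, each with a uniformly random label not yet used at its node.

This procedure never looks at the links, and it is symmetric under permutations of each node's labels. So the resulting frame $\varphi$ is uniform, and $x$, $\varphi$ and the links of $D$ are mutually independent.

Call the outcome *clean* if every link of $D$ between two labels of the frame joins two central labels. Given $x$ and $\varphi$, this has probability $\pi=(1-p)^h$. Here $h$ counts the pairs of slots at adjacent nodes that are not both central, and it depends on neither $x$ nor $\varphi$. Applying Lemma 4 for each $\varphi$ gives

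$$\Pr[\text{clean, and }g_\varphi\text{ accepts }D_x]\le\pi\cdot2\kappa^{d-2}\ell.\tag{3}$$

**Step 5: Bound the same probability from below.** Fix a regular $D$ that $g$ accepts, together with $x$ and the central labels.

If the outcome is clean, then $D\subseteq(D_x)^\varphi$. Indeed, every label that is on is central. Every link of $D$ either touches a label outside the frame or joins two central labels, whose tuples agree. Since $g$ is monotone, $g_\varphi$ then accepts $D_x$.

The outcome is clean exactly when each newly placed label has no link with the set $U$ of labels already placed at neighboring nodes. A node has at most four neighbors, so $|U|\le8Mk$. At most $2Mk$ labels of the current node are already used. By regularity, and for large $N$, this step therefore succeeds with probability at least

$$(1-\gamma)(1-p)^{|U|}-2Mk^{-7}\ \ge\ (1-2\gamma)(1-p)^{|U|}.$$

The numbers $|U|$ sum to $h$, and there are at most $2MkN$ steps. So the outcome is clean with probability at least $\pi(1-2\gamma)^{2MkN}\ge\pi e^{-8MN/k^2}$. Comparing this with (3), the factor $\pi$ cancels:

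$$\Pr[D\text{ is regular, and }g\text{ accepts }D]\le2\kappa^{d-2}\,\ell\,e^{8MN/k^2}.$$

Since $N/k^2=o(d)$ and $\kappa=1/20$, this is at most $\ell\,2^{-d}$ for large $N$. Adding the bound of Step 2 completes the proof. ∎

**Proof of Theorem 1:** Both probabilities in Figure 3 are powers of $1/2$. Replace each fact of probability $2^{-i}$ by a subgoal, defined as the conjunction of $i$ new facts of probability $1/2$.

Lemma 5 still holds. To see this, take a sound formula over the new facts. For each old fact, choose a uniformly random nonempty subset of its $i$ new facts. Substitute the old fact for these, and true for the others. The result is a sound formula over the old facts. When the old facts are random, the substituted values are independent fair coins. Averaging Lemma 5 over the substitutions therefore gives the same bound.

The new knowledge base has size $O(Nk^{16}\log k)$. Take $N=\lfloor m/\log^{16.5}m\rfloor$. For large $m$ the size is at most $m$, and $m/\log^{18}m=o(d)$.

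Under the hypothesis of (a) or (b), Lemma 2 supplies a sound formula with $2^{o(d)}$ leaves that accepts every database in question. Their total probability is therefore at most $N^{-8}+2^{o(d)-d}\le1/m$. ∎

**Composed Rules Attain the Bound:** The trade-off in Theorem 1(a) is tight up to logarithmic factors. Attaining it requires only the kind of rule that EBL already produces.

**Theorem 2.** *Let KB have size $m\ge2$, and let $t$ be an integer with $1\le t\le m$. One can add compositions of its rules, reaching size $S=m^{O(t)}$, so that whenever Goal follows it has a proof tree with $T=m^{O(m/t)}$ reductions. Thus $\log S\cdot\log T=O(m\log^2m)$.*

*Proof.* Given a database, list its derivable subgoals in the order in which forward chaining finds them, and record the rule used for each. Start with the rule for the $i$th subgoal. Using the recorded rules, unfold body atoms at positions greater than $i-t$ until none remain, and merge duplicate atoms.

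The resulting rule is determined by its head and a set of at most $t$ rules of KB. Over all databases there are thus $m^{O(t)}$ such rules, each with at most $m$ body atoms. Add them all. Each reduction by such a rule lowers the position by at least $t$. So Goal has a proof tree of depth at most $\lceil m/t\rceil$ and branching at most $m$. ∎

### 3.2 Rule Sets of Arbitrary Size

By Theorem 2, exponentially many rules make every proof short. A backward chainer must also answer "No", however, and then it has to rule out every rule for Goal. This subsection accounts for both kinds of answer.

**When No Number of Rules Helps:** For the core, successes and failures cannot both be made cheap.

**Theorem 3.** *For every sufficiently large $m$ there are a nonrecursive knowledge base of size at most $m$, and a distribution on databases with dependent facts, with the following property. For every equivalent $H$, of any size, $w_H(D)\ge2^{\Omega(m/\log m)}$ with probability at least $0.45$.*

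*Proof.* Use the core with $N=\Theta(m)$. With probability $1/2$ draw $D_x$ for a uniform $x$, and otherwise draw $D'_y$ for a uniform $y$. Let

$$X=\{x:w_H(D_x)\le T\},\qquad Y=\{y:w_H(D'_y)\le T\}.$$

Suppose their densities $\alpha$ and $\beta$ are both at least $1/10$. Lemma 3(b) then gives $\nu(X\times Y)\ge\sqrt{\alpha\beta}/20$.

Fix witnesses with the fewest fact leaves. For each fact leaf $i$ of the unfolding of $H$, let $X_i\subseteq X$ and $Y_i\subseteq Y$ consist of the members whose witnesses contain $i$. Their densities satisfy $\sum_i\alpha_i\le T\alpha$ and $\sum_i\beta_i\le T\beta$, regardless of how many leaves the unfolding has.

By Lemma 1, the pure rectangles $X_i\times Y_i$ partition $X\times Y$. Lemma 3(c) and Cauchy–Schwarz give

$$\nu(X\times Y)\le2\kappa^{d-2}\sum_i\sqrt{\alpha_i\beta_i}\le2\kappa^{d-2}\,T\sqrt{\alpha\beta}.$$

Hence $T\ge20^{d-2}/40$. For any smaller $T$, one of the two densities is below $1/10$, so $w_H(D)>T$ with probability at least $0.45$. ∎

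**When Do Enough Rules Help?** For worst-case cost there is a general criterion, given by the *real game* of [Krajíček, 1998]. One player holds a database $D$ from which Goal follows, and the other holds a database $D'$ from which it does not. In each round both privately choose real numbers, and they learn only whether the first number exceeds the second. The outcomes must finally determine a fact in $D\setminus D'$. Let $q$ be the least number of rounds that always suffices.

A *fixed-order* strategy tries rules and body atoms in their written order, as Prolog does. It stops at the first rule that succeeds, abandons a rule at the first atom that fails, and never backtracks into a ground subgoal that has succeeded.

**Theorem 4.** *Let KB have $n\ge2$ facts, and suppose its query can have either answer.*

*(a) If some equivalent $H$ has $w_H(D)\le T$ for all $D$, then $q=O(\log T+\log n)$.*

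*(b) There is an equivalent $H$, of unrestricted size, on which the fixed-order strategy always takes $O((10n)^q)$ steps.*

*Proof.* (a) The players search for the leaf shared by their witnesses. Each keeps a set of candidates, initially the fact leaves of that player's witness. Number the leaves of the unfolding from left to right. Number them a second time after reversing the children of every OR node.

Let $a$ and $b$ be the players' median candidates in the first numbering. In $O(1)$ rounds, the players compare $a$ with $b$ in both numberings. If $a=b$, this is the shared leaf.

Otherwise, the lowest common ancestor of $a$ and $b$ lies in both witnesses, and it is an OR node exactly when the two comparisons disagree. If it is an OR node, the shared leaf lies under the same child as $a$. The second player then discards $b$ and every candidate on the far side of $b$ from $a$. The AND case is symmetric.

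Each such phase halves one candidate set, so there are $O(\log T)$ phases. The first player then spells out the fact in $\lceil\log n\rceil$ rounds.

(b) Suppose $j$ rounds suffice when the players' databases come from sets $X$ and $Y$. We build a formula that accepts $X$ and rejects $Y$, and whose left-to-right, short-circuit evaluation visits at most $(10n)^j$ nodes on *every* database. If $j=0$, or if either set is empty, one fact or constant suffices.

Otherwise, sort $X\cup Y$ by the numbers chosen in the first round, placing members of $X$ first in a tie. Split the list into a lower and an upper half. For two databases in opposite halves, the outcome of the first round is known. By induction on $j$, we therefore have formulas $G_1$ and $G_2$ for $j-1$ rounds such that:

- $G_1$ accepts the upper part of $X$ and rejects the lower part of $Y$;
- $G_2$ accepts the lower part of $X$ and rejects the upper part of $Y$.

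Treat each half recursively, using constants for lists of length one. This gives formulas $G_{\rm up}$ and $G_{\rm low}$. Then

$$(G_1\wedge G_2)\vee(G_1\wedge G_{\rm up})\vee(G_2\wedge G_{\rm low})$$

accepts $X$ and rejects $Y$. Because of the first disjunct, no database causes both $G_{\rm up}$ and $G_{\rm low}$ to be evaluated. The list has at most $2^n$ entries, so the halving has depth at most $n$. Evaluation thus visits at most

$$n\big(4(10n)^{j-1}+5\big)+1\le(10n)^j$$

nodes. Finally, take $j=q$ and write the formula as rules, with one new subgoal for each gate. ∎

Thus $q$ determines the logarithm of the best achievable cost, up to a factor of $O(\log n)$ and an additive $O(\log n)$. Part (a), combined with the real-game lower bounds of [Bonet et al., 2000], also gives a worst-case form of Theorem 3 with the smaller exponent $m^{\Omega(1)}$.

## 4 Conclusions

This section interprets the theorems for EBL systems, and then notes what they leave open.

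**Tie to EBL Systems:** Three consequences apply to conjunctive knowledge bases.

- Choosing rules and strategies well does not always solve the utility problem. Theorem 1 allows the best rule set for the known distribution, and a strategy that guesses the shortest proof. With polynomially many rules, the expected cost is still $2^{m/\mathrm{polylog}\,m}$.

- Storing rules between queries cannot replace storing conclusions within a query. By Theorem 1(b), a reasoner with polynomial time and a rule set of polynomial size must hold $m/\mathrm{polylog}\,m$ conclusions at once, on almost every database.

- Greiner and Likuski observed that one fixed ordering need not be optimal throughout a redundant knowledge base. Theorem 4 shows that unlimited rules can largely stand in for control. If an ideal strategy has worst-case cost $T$ for a query, some equivalent rule set answers it in fixed order at cost $(nT)^{O(\log n)}$.

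**Extensions:** We have not shown that Theorem 3 holds for independent facts. Unlimited rules combined with independent facts remain an open case. The lower bounds also rely on soundness, so they do not cover learners whose rules sometimes give a wrong "Yes". Theorem 2 bounds the size of proofs, but not the cost of finding them. Finally, our constants are very large, and the results are purely asymptotic.

**Results:** For ground Horn rules and independent facts, a sound rule set of size $S$ can be forced to use proof trees of size $T$ with $\log S\cdot\log(2T)\ge m/\mathrm{polylog}\,m$. Composing existing rules always attains this trade-off up to logarithmic factors. With dependent facts, backward chaining can have expected cost $2^{\Omega(m/\log m)}$ on every equivalent rule set.

## References

[Bonet et al., 2000] M. L. Bonet, J. L. Esteban, N. Galesi and J. Johannsen. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM J. Computing* 30.

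[de Rezende et al., 2020] S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. *FOCS*; arXiv:2001.02144.

[Dowling and Gallier, 1984] W. Dowling and J. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Logic Programming* 1.

[Filmus et al., 2013] Y. Filmus, T. Pitassi, R. Robere and S. Cook. Average case lower bounds for monotone switching networks. *FOCS*.

[Göös and Pitassi, 2018] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM J. Computing* 47.

[Greiner and Likuski, 1989] R. Greiner and J. Likuski. Incorporating redundant learned rules: A preliminary formal analysis of EBL. *IJCAI*.

[Karchmer and Wigderson, 1990] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Mathematics* 3.

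[Krajíček, 1998] J. Krajíček. Interpolation by a game. *Mathematical Logic Quarterly* 44.

[Laplante et al., 2006] S. Laplante, T. Lee and M. Szegedy. The quantum adversary method and classical formula size lower bounds. *Computational Complexity* 15.

[Minton, 1988] S. Minton. Quantitative results concerning the utility of explanation-based learning. *AAAI*.

[Paul, Tarjan and Celoni, 1977] W. Paul, R. Tarjan and J. Celoni. Space bounds for a game on graphs. *Mathematical Systems Theory* 10.

[Pitassi and Robere, 2018] T. Pitassi and R. Robere. Lifting Nullstellensatz to monotone span programs over any field. *STOC*.

[Raz and McKenzie, 1999] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19.

[Rossman, 2015] B. Rossman. Correlation bounds against monotone NC¹. *CCC*.

[Ruzzo, 1980] W. Ruzzo. Tree-size bounded alternation. *J. Computer and System Sciences* 21.

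[Savitch, 1970] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Computer and System Sciences* 4.

[Sherstov, 2011] A. Sherstov. The pattern matrix method. *SIAM J. Computing* 40.

[Ullman and Van Gelder, 1988] J. Ullman and A. Van Gelder. Parallel complexity of logical query programs. *Algorithmica* 3.
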